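# How Much Human Oversight Is Necessary? A Gaussian-Width Law for Yes/No Validation of Binary Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies for allocating human validation in AI-assisted analytics are usually judged against a Neyman oracle, which decides how many labels each item receives. We determine, up to universal constants, the smallest error attainable when the firm may also decide what to ask. Each instance has a record of $Q$ binary items and a free AI signal with finitely many values. The goal is to estimate all item means under weighted squared error, and any yes/no answer about one record costs one label. For every joint distribution, the local asymptotic minimax risk with $B$ labels has order $\Lambda^2/B$. Here $\Lambda$ is the Gaussian width plus the standard deviation of the record's conditional law, averaged over the AI signal. The lower bound covers all adaptive questions and all estimators. The upper bound needs only one kind of question: approve or reject a list of AI-proposed answers. Our estimator is exactly unbiased, meets a hard budget, and has a risk bound for every $B>4Q$ even when the AI is miscalibrated. We also treat the case in which each inspected item costs one label. If residual variances stay bounded away from zero, an unbounded saving over the Neyman oracle is then possible exactly when $\Lambda^2$ is of smaller order than the Neyman constant.

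## 1. Introduction

An AI system can fill in an entire record for a customer or a document: the answers to a survey, the fields of an audit form, the tags on a service transcript. Human judgments are still needed to remove its bias from population estimates, and they are the expensive input. Ye, Lyu, and Tao (2026) study how to divide $B$ such judgments among $Q$ items. With weights $w_q$, residual variances $A_q$, and unit costs, their oracle has error

$$
\frac{\Lambda_{\rm N}^2}{B},\qquad \Lambda_{\rm N}=\sum_{q=1}^Q\sqrt{w_qA_q}.
$$

Their policy learns the $A_q$ online and comes within $O(\ln B/B^2)$ of this oracle on the allocation objective.

The oracle leaves two resources unused. The first is dependence within a record. Ye et al. note that one person's answers are correlated across items, but these correlations do not enter their objective. After a few true answers, an AI may predict the remaining ones far better. The second resource is the form of the question. A reviewer can approve a block of AI output with one answer, which is valuable when errors are rare.

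We therefore ask: *over all ways of questioning humans, how many answers are needed to validate an AI-assisted estimate, and which protocol needs that few?*

For binary items and yes/no questions, the answer is governed by one functional. Condition on the AI signal, couple the weighted record with a standard Gaussian vector, and maximize their expected inner product. This is the Gaussian width of the conditional law. Adding the conditional standard deviation and averaging over the signal gives the *oversight difficulty* $\Lambda$. It is at most $2\Lambda_{\rm N}$, and $\Lambda^2$ can be smaller than $\Lambda_{\rm N}^2$ by a factor of order $Q/\ln Q$ even when all items are uncorrelated.

**Our contributions.** All results assume finitely many AI signals and equal label costs.

First, we prove that the local minimax risk has order $\Lambda^2/B$ for every distribution of binary records. The constants do not depend on $Q$, the weights, or the distribution. For unbiased protocols, the lower bound holds at every distribution and every budget. We also determine the order of the minimax risk, for every $B\ge8Q$, when records are known only to lie in given sets.

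Second, we give a protocol, Multiscale Verification, that attains the law using only approve/reject questions. A list costs one label whatever its length. Under this cost model, no other yes/no interface improves on verification by more than a constant factor. The guarantee concerns the actual mean squared error, and AI miscalibration enters through an explicit Kullback–Leibler term. With a pilot, the protocol attains the law asymptotically without any knowledge of the distribution.

Third, we return to the cost model of Ye et al., in which each item costs one label. We bound the optimal risk above and below in terms of $\Lambda$. These bounds do not match in general. They do determine when the Neyman oracle can be beaten by an unbounded factor, provided the $A_q$ stay bounded away from zero.

### 1.1 Related Literature

**AI-assisted estimation and allocation.** Prediction-powered inference corrects AI predictions with human labels (Angelopoulos et al. 2023a,b). Carpentier et al. (2015), Aznag et al. (2025), and Ye et al. (2026) learn variance-based allocations of the kind introduced by Neyman (1934). Split questionnaires (Raghunathan and Grizzle 1995) and multilevel linear estimators (Schaden and Ullmann 2020) also exploit covariances. Cowen-Breen et al. (2026) prove such an estimator minimax over all laws with a given covariance, when the queried subsets are fixed in advance. Section 4.2 shows that the covariance does not determine the limit for adaptive protocols. Zhang et al. (2020) and Bang et al. (2026) use a respondent's answers to predict the unasked ones.

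**Estimation from few bits.** Counting yes/no answers is a communication constraint. Braverman et al. (2016) and Barnes et al. (2020) prove worst-case bounds for standard families under such constraints. Chen et al. (2021) obtain pointwise bounds for discrete distributions with a fixed number of bits per sample. Our lower bound applies the Fisher-information method of Barnes et al. to a submodel built from an optimal transport coupling. The gain from pooled questions about rare independent events is classical (Sobel and Elashoff 1975). Restricted questions that identify an object at close to its entropy are studied by Dagan et al. (2017). We know of no earlier constant-factor characterization for mean estimation with arbitrarily dependent items.

**Chaining and multilevel sampling.** The width we use is Fernique's functional from the theory of majorizing measures (see Talagrand 1987). Liu (2025) relates it to a rate–distortion integral. Our Lemma 2 is an inequality of this known type, and its proof adapts an area identity of Zadik (2026) from sets to distributions. Błasiok et al. (2019) use chaining for private mean estimation. Our protocol draws on exponential weights (Littlestone and Warmuth 1994), randomized multilevel estimation (Rhee and Glynn 2015), and priority sampling (Duffield et al. 2007). Its main new component is the interview of Section 3.1, which uses approve/reject questions to locate a record at the cost that chaining requires.

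**Organization of the paper.** Section 2 defines the model. Section 3 presents the protocol and the theorems. Section 4 works out examples, and Section 5 concludes. The appendix contains the remaining proofs.

## 2. Problem Formulation

### 2.1 Records, Signals, and Questions

An instance has an AI signal $Z$ in a finite set $\mathcal Z$ and a human record $Y\in\{0,1\}^Q$. A multiple-choice item is represented by its indicators. AI output is free, so the probabilities $\nu_z=\mathrm P(Z=z)>0$ are known and the firm can find fresh instances with any desired signal. The conditional laws $P_z$ of $Y$ given $Z=z$ are unknown and unrestricted. Write $P=(P_z)_z$.

The target is $\theta=\mathrm E Y$. Given weights $w_q>0$, the risk is

$$
R(P)=\mathrm E_P\|\hat\theta-\theta\|^2,\qquad \|v\|^2=\sum_qw_qv_q^2 .
$$

A *protocol* asks at most $B$ questions and then reports $\hat\theta$. A question is a function of one record, and its value is returned without error. Any human noise is thus part of $Y$. The record may be one opened earlier, or a new independent draw from a chosen $P_z$. All choices may depend on earlier answers and on a random seed. A protocol is *unbiased* if $\mathrm E_P\hat\theta=\theta$ for every $P$.

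We distinguish three nested classes of questions.

- **Item:** what is $Y_q$?
- **List:** are the proposed answers $Y_{q_1}=a_1,\dots,Y_{q_r}=a_r$ all correct?
- **All:** any yes/no question about the record.

With binary items and unit costs, the policies of Ye et al. are item protocols.

### 2.2 Oversight Difficulty

Let $G\sim\mathcal N(0,I_Q)$. For each signal, define

$$
\mathcal W_z=\max\ \mathrm E\sum_q\sqrt{w_q}\,G_qY_q,\qquad
\sigma_z^2=\sum_qw_q\operatorname{Var}(Y_q\mid Z=z),
$$

where the maximum is over all couplings of $G$ with $Y\sim P_z$. The *oversight difficulty* is

$$
\Lambda=\Lambda(P)=\sum_z\nu_z(\mathcal W_z+\sigma_z). \tag{1}
$$

Suppose the AI predictions $Y_q^{\rm LLM}$ are functions of $Z$, and let $A_q=\min_{\lambda\in[0,1]}\operatorname{Var}(Y_q-\lambda Y_q^{\rm LLM})$ as in Ye et al. Both $\mathcal W_z$ and $\sigma_z$ are at most $\sum_q\sqrt{w_q\operatorname{Var}(Y_q\mid Z=z)}$. Since $\mathrm E\operatorname{Var}(Y_q\mid Z)\le A_q\le1/4$, Jensen's inequality gives

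$$
\Lambda\le2\Lambda_{\rm N}\le\Lambda_0,\qquad \Lambda_0:=\sum_q\sqrt{w_q}. \tag{2}
$$

### 2.3 The Benchmark

For a class $\mathcal C$ of questions, the local minimax constant is

$$
V_{\mathcal C}(P)=\lim_{\delta\downarrow0}\ \limsup_{B\to\infty}\ B\,\inf\ \sup_{P'}R(P').
$$

The infimum is over protocols with $B$ questions from $\mathcal C$. The supremum is over $P'$ with $\max_{z,y}|P'_z(y)-P_z(y)|\le\delta$. The protocols in this benchmark may be tailored to $P$ and may be biased. Clearly $V_{\rm all}\le V_{\rm list}\le V_{\rm item}$.

## 3. Algorithm Design and Risk Analysis

The protocol examines many records coarsely and a few records precisely. For each signal it takes three inputs:

- a predictive law $\pi_z$ with full support on $\{0,1\}^Q$;
- a point prediction $f_z\in[0,1]^Q$;
- a scale $\tau_z>0$.

They may come from the AI or from a pilot. None has to be correct.

### 3.1 An Interview at a Given Precision

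Fix a signal and a record $y$. We first describe the interview as if items were asked one at a time.

The interview runs for an artificial time $t$ and maintains weights on $\{0,1\}^Q$, starting from $\pi_z$. Let $\mu_u$ be the mean of the normalized weights at time $u$. For each item, put

$$
\varepsilon_q=\min\{\mu_{u,q},\,1-\mu_{u,q}\},\qquad L_q=\ln(1/\varepsilon_q)\ge\ln2 .
$$

Item $q$ is inspected at rate $w_q/L_q$. On inspection, the weight of every $x$ with $x_q\ne y_q$ is multiplied by $\varepsilon_q$. An item may be inspected more than once.

The rate and the update are matched. An unexpected answer carries $L_q$ units of surprise, so items on which the AI is confident are inspected more slowly but move the weights more. A candidate record that is wrong on item $q$ then loses log-weight at expected rate exactly $w_q$.

### 3.2 Conducting the Interview by Verification

Generate the inspections by thinning. Item $q$ has a Poisson clock of rate $w_q/\ln2$ with independent uniform marks, and a ring is accepted if its mark is at most $(\ln2)/L_q$.

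Once all clocks and marks on $[0,t]$ are drawn, the interview is a finite binary decision tree. Label each edge with the current normalized weight of its answer. The mass of a leaf is the product of the labels along its path, so the leaf masses sum to one.

Asking whether $y$ passes through a given node is a list question. If the list contradicts itself, the answer is no. Let $m$ be the total mass of the leaves not yet excluded, and give each node the remaining mass below it. Until one leaf remains, proceed as follows.

- If some leaf has mass above $2m/3$, ask about that leaf.
- Otherwise, descend from the root through heavier children and ask about the first node with mass at most $2m/3$.

If the search is unfinished after $Q$ questions, ask all $Q$ items singly. In either case we learn the whole path $(\mu_u)_{u\le t}$.

### 3.3 Algorithm Description

Put $s_{z,j}=2^j/\tau_z$ for $j\ge0$. For an interview with signal $z$, define

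$$
\bar\mu_j=\frac1{s_{z,j}^2}\int_0^{s_{z,j}^2}\mu_u\,du,\qquad \bar\mu_{-1}=f_z .
$$

> **Algorithm 1: Multiscale Verification**
>
> 1. For each pair $(z,j)$, simulate an independent Poisson process of rate $\nu_z/s_{z,j}$. The total rate is finite. Serve the arrivals in order.
> 2. For an arrival of type $(z,j)$, interview a new record with signal $z$ up to time $s_{z,j}^2$. Store $D=s_{z,j}(\bar\mu_j-\bar\mu_{j-1})$.
> 3. When an interview needs the $(B+1)$st answer overall, discard it and stop. Let $T$ be its arrival time.
> 4. Report $\hat\theta=\sum_z\nu_zf_z+T^{-1}\sum D$, summing over completed interviews.

The rates in Step 1 do not involve the width. A difficult record uses more questions within its interview, so the width never has to be estimated.

### 3.4 Risk Analysis

Let $e_z^2=\mathrm E[\|Y-f_z\|^2\mid Z=z]$ and

$$
\Gamma=\sum_z\nu_z\left[\mathcal W_z+\frac12\Big(\tau_z+\frac{e_z^2}{\tau_z}\Big)+\tau_z\,\mathrm{KL}(P_z\|\pi_z)\right].
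$$

If $\pi_z=P_z$, $f_z$ is its mean, and $\tau_z=\sigma_z$, then $\Gamma=\Lambda$. Put $C_0=38{,}880$. We have not optimized this constant.

**Theorem 1 (finite-budget guarantee).** *For all inputs as above, every $P$, and every integer $B>4Q$, Algorithm 1 asks at most $B$ list questions, is unbiased, and satisfies*

$$
R(P)\le\frac{C_0\,\Gamma^2}{B-4Q}.
$$

**Theorem 2 (lower bound).** *Allow any question about one record with at most $M\ge2$ possible answers, and put $c_M=(1+\sqrt{2\ln M})^{-2}$. Every unbiased protocol has $R(P)\ge c_M\Lambda(P)^2/B$ for every $P$ and $B$. The local minimax constant of this class, over all protocols, is at least $c_M\Lambda(P)^2$.*

These two bounds lead to the main result.

**Theorem 3 (Gaussian-width law).** *Consider the model of Section 2.*

*(a) For every $P$,*

$$
\frac{\Lambda(P)^2}{5}\le V_{\rm all}(P)\le V_{\rm list}(P)\le C_0\,\Lambda(P)^2 .
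$$

*(b) One sequence of unbiased list protocols, depending only on $B$, $Q$, $w$, and $\nu$, has $\limsup_{B\to\infty}B\,R(P)\le C_0\Lambda(P)^2$ for every fixed $P$.*

*(c) Suppose each $P_z$ is known only to be supported on a given nonempty set $\mathcal H_z\subseteq\{0,1\}^Q$. Let*

$$
\omega=\sum_z\nu_z\omega_z,\qquad \omega_z=\mathrm E\max_{y\in\mathcal H_z}\sum_q\sqrt{w_q}\,G_qy_q .
$$

*For every $B\ge8Q$, the minimax risk is at least $\omega^2/(3B)$ with arbitrary yes/no questions. It is at most $C\omega^2/B$ with list questions, where $C$ is universal.*

The next theorem charges one label for every inspected item.

**Theorem 4 (item labels).** *Let $B>2Q$, and let the inputs be as in Theorem 1.*

*(a) If Algorithm 1 asks each inspected item directly, it remains unbiased and has $R(P)\le1080\,\Lambda_0\Gamma/(B-2Q)$. Moreover,*

$$
\Lambda^2/5\le V_{\rm item}\le1080\,\Lambda_0\Lambda .
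$$

*(b) Let $\mathcal L=\mathrm E[-\ln\pi_Z(Y)]$ be the log loss of the predictive law on whole records. An unbiased item protocol that does not depend on $P$ has*

$$
R(P)\le\frac{6\lceil\log_2 2Q\rceil\,\mathcal L\sum_qw_q}{B-2Q}.
$$

**Corollary 1.** *Consider a sequence of problems in which all $A_q\ge a$ for a fixed $a>0$. Then $V_{\rm item}/\Lambda_{\rm N}^2\to0$ if and only if $\Lambda/\Lambda_{\rm N}\to0$.*

This follows from Theorem 4(a), because $\Lambda_0\le\Lambda_{\rm N}/\sqrt a$.

We prove Theorem 1 in three steps. The appendix proves the lemmas and the other theorems. In the first two steps we fix a signal and drop the subscript $z$.

#### Step I: Cost and Accuracy of One Interview

Define

$$
\ell_t(y)=-\ln\sum_x\pi(x)e^{-t\|x-y\|^2}
=\min_\rho\big\{\mathrm{KL}(\rho\|\pi)+t\,\mathrm E_{x\sim\rho}\|x-y\|^2\big\}. \tag{3}
$$

The second expression is the Gibbs variational formula. The function $\ell_t(y)$ is nondecreasing in $t$ and at most $\ln(1/\pi(y))$. It controls both the accuracy and the cost of an interview.

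**Lemma 1.** *For every record $y$, an interview up to time $t$ satisfies*

$$
\mathrm E\int_0^t\|\mu_u-y\|^2du\le3\ell_t(y).
$$

*It uses at most $2Q$ list questions, and at most $2+15\ell_t(y)$ in expectation.*

#### Step II: Summing over Precisions

**Lemma 2.** *For $Y\sim P$ and $s_j=2^j/\tau$,*

$$
F:=\sum_{j\ge0}\frac{\mathrm E\,\ell_{s_j^2}(Y)}{s_j}\le12\,\mathcal W+2\tau\,\mathrm{KL}(P\|\pi).
$$

#### Step III: From Interviews to a Hard Budget

**Lemma 3.** *Consider a Poisson process on $(0,\infty)$ with marks $(D,k)$ and intensity $du\otimes\xi$, where $\xi$ is a finite measure and $0\le k\le K$. Suppose that*

$$
\bar k=\int k\,d\xi>0,\qquad \bar v=\int\|D\|^2d\xi<\infty .
$$

*Let $T$ be the first time the cumulative cost $\sum k_i$ exceeds $B>2K$. Then $T^{-1}\sum_{u_i<T}D_i$ has mean $\int D\,d\xi$ and mean squared error at most $\bar k\bar v/(B-2K)$.*

*Proof of Theorem 1.* Mark each arrival with the vector $D$ and the number $k$ of questions that its complete interview would use. We may take $K=2Q$. Also $\bar k>0$, because an inspection occurs with positive probability.

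For a fixed signal, let $d_j=\mathrm E\|\bar\mu_j-Y\|^2$. Then $d_{-1}=e^2$. By Jensen's inequality and Lemma 1,

$$
d_j\le3\,\mathrm E\,\ell_{s_j^2}(Y)/s_j^2\qquad(j\ge0).
$$

Lemma 1 bounds this signal's cost rate by $\sum_j(2+15\,\mathrm E\ell_{s_j^2}(Y))/s_j$. Its second-moment rate is at most $\sum_j2s_j(d_j+d_{j-1})$. Averaging over signals gives

$$
\bar k\le\sum_z\nu_z(4\tau_z+15F_z),\qquad
\bar v\le\sum_z\nu_z\Big(\frac{2e_z^2}{\tau_z}+18F_z\Big). \tag{4}
$$

By Lemma 2, $\bar k\le180\,\Gamma$ and $\bar v\le216\,\Gamma$.

The interview dynamics do not depend on the horizon, and $d_j\to0$. The levels therefore telescope:

$$
\int D\,d\xi=\sum_z\nu_z\sum_{j\ge0}\mathrm E[\bar\mu_j-\bar\mu_{j-1}\mid Z=z]=\theta-\sum_z\nu_zf_z .
$$

Lemma 3 now gives unbiasedness and the risk bound, with $C_0=180\cdot216$. ∎

## 4. Illustrative Instances

The first two examples have one signal and unit weights.

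### 4.1 Independent Errors

Let the items be independent indicators of AI errors, each with probability $\varepsilon\le1/2$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The optimal coupling thresholds each Gaussian coordinate, so $\mathcal W=Q\varphi(\Phi^{-1}(\varepsilon))$. Theorem 3 gives

$$
V_{\rm all}\asymp V_{\rm list}\asymp Q\varepsilon+Q^2\varepsilon^2\ln(1/\varepsilon).
$$

In contrast, $V_{\rm item}=Q^2\varepsilon(1-\varepsilon)$. Uniform allocation attains this value. For the lower bound, apply inequality (A.5) below to product laws with means $p_q$. Each label then carries Fisher information at most $1/[p_q(1-p_q)]$ about one coordinate.

Thus Neyman allocation is order-optimal for balanced independent items, while rare errors require more than item questions. For $\varepsilon\ge1/Q$, the example also shows that the upper bound on $V_{\rm item}$ in Theorem 4(a) is tight up to a factor of order $\sqrt{\ln(1/\varepsilon)}$.

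### 4.2 Uncorrelated but Dependent Items

Let a latent type be uniform on $\{0,1\}^r$, and let the $Q=2^r-1$ items be its nonempty parities. The items are pairwise independent fair bits. The Neyman oracle has constant $Q^2/4$. Linear unbiased estimation from subsets fixed in advance does no better, because the covariance is diagonal.

The $2^r$ records form a regular simplex with squared edge length $2^{r-1}$. By symmetry, the record maximizing $\langle G,y\rangle$ is uniform. Hence $\mathcal W$ equals $2^{(r-2)/2}$ times the expected maximum of $2^r$ independent standard normals, and

$$
V_{\rm all}\asymp V_{\rm list}\asymp Qr .
$$

Theorem 4(b), with $\pi$ the average of $P$ and the uniform law, gives risk $O(Qr^2/B)$ from item labels alone for $B\ge4Q$. Independent fair bits have the same covariance and a constant of order $Q^2$. No function of the covariance can therefore describe the limit in any of the three classes.

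### 4.3 Rating Scales

Suppose the target is the mean of ratings in $\{0,1/m,\dots,1\}$. Represent each rating by $m$ threshold indicators of weight $w_q/m$. By Cauchy–Schwarz, the loss for the ratings is at most the loss for the indicators. Squared distances between records grow by a factor of at most $m$.

The proofs of Lemma 2 and Theorem 2 apply to any finite set of real-valued records. Substituting $s\mapsto s\sqrt m$ in Lemma 2 therefore extends Theorem 3(a) to ratings, with $C_0$ replaced by $mC_0$.

## 5. Conclusion

When each yes/no answer about a binary record has unit cost, the amount of human oversight required is set by the Gaussian width and the spread of what the AI leaves uncertain. Approving or rejecting AI-proposed lists attains this limit up to a universal factor. With item labels and residual variances bounded away from zero, the same quantity decides whether the Neyman oracle can be improved by an unbounded factor.

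The results have limits. The constant in the upper bound is large, and we make no claim of computational efficiency or empirical performance. The pilot in Theorem 3(b) may need a budget exponential in $Q$ before its asymptotic guarantee is informative. Theorem 1 avoids this when a good predictive law is available. We do not characterize the optimal risk for item labels, for costs that grow with list length, or for reviewers whose answers are inconsistent with a single record.

---

# Supplementary Appendix

## A.1 Proof of Lemma 1

At an inspection of item $q$, write $\varepsilon=\varepsilon_q$ and $L=L_q$. Let $p$ be the normalized weight of the true answer just before the update, so that $p\in\{\varepsilon,1-\varepsilon\}$. The total weight is multiplied by $\zeta=p+(1-p)\varepsilon$. We claim that

$$
L(1-p)^2\le\ln(1/p)\le3\ln(1/\zeta). \tag{A.1}
$$

If $p=\varepsilon$, the first inequality is immediate. For the second, $\zeta^3/p=\varepsilon^2(2-\varepsilon)^3$ increases on $(0,1/2]$ and equals $27/32$ at $1/2$.

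If $p=1-\varepsilon$, then $L\varepsilon^2\le\varepsilon\le\ln(1/p)$. Also

$$
\zeta^3\le(1-\varepsilon/2)^3\le1-\tfrac32\varepsilon+\tfrac34\varepsilon^2\le1-\varepsilon .
$$

This proves (A.1).

**Total surprise.** Let $N_t(x)$ be the sum of $L\,\mathbf 1\{x_q\ne y_q\}$ over all inspections up to time $t$. Since item $q$ is inspected at rate $w_q/L_q$,

$$
\mathrm EN_t(x)=t\|x-y\|^2 .
$$

The total weight at time $t$ is $\prod\zeta=\sum_x\pi(x)e^{-N_t(x)}$. For any fixed law $\rho$, the Gibbs formula gives

$$
-\ln\prod\zeta\le\mathrm{KL}(\rho\|\pi)+\sum_x\rho(x)N_t(x).
$$

Let $H_t$ be the sum of $\ln(1/p)$ over the inspections. Take expectations, minimize over $\rho$, and use (3) and (A.1) to obtain

$$
\mathrm EH_t\le3\ell_t(y). \tag{A.2}
$$

**Accuracy.** Let $p_{u,q}=1-|\mu_{u,q}-y_q|$ be the weight of the true answer to item $q$ at time $u$. The inspection rates and (A.1) give

$$
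\mathrm EH_t=\mathrm E\int_0^t\sum_q\frac{w_q}{L_q}\ln\frac1{p_{u,q}}\,du\ \ge\ \mathrm E\int_0^t\|\mu_u-y\|^2du .
$$

With (A.2), this proves the first claim.

**Number of questions.** The leaf reached by $y$ has mass $e^{-H_t}$. A question about a leaf of mass above $2m/3$ either ends the search or leaves less than $m/3$.

In the other case, the queried node is the heavier child of a node with mass above $2m/3$. Its mass lies in $(m/3,2m/3]$, so either answer leaves at most $2m/3$.

The true leaf is never excluded. The uncapped search therefore takes at most $1+H_t/\ln(3/2)$ questions. Switching to single items after $Q$ questions at most doubles this number and caps it at $2Q$. Finally, apply (A.2) and $6/\ln(3/2)<15$. ∎

## A.2 Proof of Lemma 2

Write $X=(\sqrt{w_q}Y_q)_q$, and let $|\cdot|$ be the Euclidean norm. Take $G$ independent of $X$ and set $U_s=sX+G$. Define the mutual information and the minimum mean squared error

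$$
I(s)=I(X;U_s),\qquad \operatorname{mmse}(s)=\mathrm E\big|X-\mathrm E[X\mid U_s]\big|^2 .
$$

We use two published facts.

- The I-MMSE identity (Guo et al. 2005) states that $I(s)=\int_0^su\operatorname{mmse}(u)\,du$.
- Kantorovich duality (Villani 2009, Theorem 5.10) states that $\mathcal W=\inf_a\{\mathrm E\,a(X)+\mathrm E\max_x[\langle G,x\rangle-a(x)]\}$. Here $x$ ranges over the finite support of $X$, and $a$ over real functions on that support.

**An area bound.** Fix $a$ and define

$$
\Psi(s)=\max_x\Big\{\langle G,x-X\rangle-a(x)+a(X)-\frac s2|x-X|^2\Big\}.
$$

Taking $x=X$ shows that $\Psi\ge0$. Let $\hat x_s$ be the maximizer, with ties broken in a fixed order. It also maximizes $\langle U_s,x\rangle-a(x)-s|x|^2/2$, so it is a function of $U_s$.

The function $\Psi$ is piecewise linear, with slope $-|\hat x_s-X|^2/2$ almost everywhere. Hence

$$
\frac12\int_0^\infty\operatorname{mmse}(s)\,ds\le\frac12\,\mathrm E\int_0^\infty|\hat x_s-X|^2ds\le\mathrm E\Psi(0).
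$$

Since $\mathrm E\langle G,X\rangle=0$, the infimum of $\mathrm E\Psi(0)$ over $a$ is $\mathcal W$. The I-MMSE identity and Fubini's theorem now give

$$
\int_0^\infty\frac{I(s)}{s^2}\,ds=\int_0^\infty\operatorname{mmse}(s)\,ds\le2\mathcal W. \tag{A.3}
$$

**Bounding $\ell$.** Draw $Y'$ from the posterior law of $Y$ given $U_s$, conditionally independently of $Y$. Then $Y'\sim P$ and $\mathrm E\|Y'-Y\|^2=2\operatorname{mmse}(s)$.

Let $\rho_y$ be the law of $Y'$ given $Y=y$. By data processing,

$$
\mathrm E\,\mathrm{KL}(\rho_Y\|\pi)=I(Y;Y')+\mathrm{KL}(P\|\pi)\le I(s)+\mathrm{KL}(P\|\pi).
$$

Using $\rho_Y$ in (3) yields

$$
\mathrm E\,\ell_{s^2}(Y)\le\mathrm{KL}(P\|\pi)+I(s)+2s^2\operatorname{mmse}(s).
$$

The function $\ell_t$ is nondecreasing in $t$, and $\int_{s_j}^{2s_j}s^{-2}ds=1/(2s_j)$. By (A.3),

$$
F\le2\int_{1/\tau}^\infty\frac{\mathrm E\,\ell_{s^2}(Y)}{s^2}\,ds\le2\tau\,\mathrm{KL}(P\|\pi)+12\,\mathcal W .\qquad ∎
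$$

## A.3 Proof of Lemma 3

We use the Mecke equations (Last and Penrose 2017, Chapter 4). They concern the expected sum of a function over points, or over ordered pairs of distinct points, of a Poisson process. This sum equals the integral, against the intensity, of the function's expectation after those points are added to the process.

For $b\ge0$, let $T(b)$ be the first time the cumulative cost exceeds $b$. It is almost surely positive and finite. Add a point with time $u$ and cost $k\le b$. The new point precedes the new exceedance time exactly when $u<T(b-k)$. In that case, the new exceedance time is $T(b-k)$. Thus, for $b\ge K$ and any $\xi$-integrable function $g$ of the mark,

$$
\mathrm E\,\frac{\sum_{u_i<T(b)}g_i}{T(b)}=\int g\;\mathrm E\left[\int_0^{T(b-k)}\frac{du}{T(b-k)}\right]d\xi=\int g\,d\xi. \tag{A.4}
$$

Taking $g=D$ and $b=B$ proves the claim about the mean.

Now expand the squared norm of the estimator. Two added points with costs $k,k'$ are both included exactly when both times are below $T(B-k-k')$, which is then the exceedance time. The off-diagonal terms therefore have expectation $\|\int D\,d\xi\|^2$. The diagonal terms give the mean squared error, which equals

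$$
\int\|D\|^2\,\mathrm E\frac1{T(B-k)}\,d\xi\le\bar v\;\mathrm E\frac1{T(B-K)} .
$$

Apply (A.4) with $g=k$ and $b=B-K$. The cost accumulated before $T(B-K)$ exceeds $B-2K$. Hence $\bar k\ge(B-2K)\,\mathrm E[1/T(B-K)]$, which completes the proof. ∎

## A.4 Proof of Theorem 2

Multiply coordinate $q$ of the record, the target, and the estimator by $\sqrt{w_q}$. The loss becomes Euclidean. Write $X$ for the rescaled record.

**Information inequalities.** Consider laws $P_{z,h}$ that are smooth in a $Q$-dimensional parameter $h$ and whose supports do not depend on $h$. Put $\Delta(h)=\sum_q\partial\theta_q/\partial h_q$.

Given the seed, the transcript confines the $i$th opened record, with signal $z_i$, to a set $C_i$. The transcript has probability $\prod_iP_{z_i,h}(C_i)$. Its score is

$$
S=\sum_iS_i,\qquad S_i=\nabla_h\ln P_{z_i,h}(C_i).
$$

The term $S_i$ is the conditional expectation of record $i$'s own score given the transcript. As questions are answered, it evolves as a martingale started at zero. Each question changes only one of these martingales, so they are orthogonal. Therefore

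$$
J(h):=\mathrm E_h|S|^2=\mathrm E_h\sum_i|S_i|^2 .
$$

For an unbiased protocol with finite risk, differentiating its mean gives $\mathrm E_h\langle\hat\theta-\theta,S\rangle=\Delta(h)$. Differentiation is valid because the likelihood has at most $B$ factors, drawn from a finite collection. By Cauchy–Schwarz, $R(P_h)\ge\Delta(h)^2/J(h)$.

For an arbitrary protocol, we may first project $\hat\theta$ onto the bounded box containing $\theta$. Let $\psi$ be a Gaussian prior density, or a smooth compactly supported one with finite Fisher information. Integration by parts gives $\mathrm E\langle\hat\theta-\theta(h),S+\nabla\ln\psi\rangle=\int\Delta\psi$. Since $\mathrm E_hS=0$, Cauchy–Schwarz yields the van Trees inequality (Gill and Levit 1995):

$$
\int R(P_h)\,\psi\,dh\ \ge\ \frac{\big(\int\Delta\psi\,dh\big)^2}{\int J\psi\,dh+\int|\nabla\psi|^2/\psi\,dh}. \tag{A.5}
$$

**The width term.** For each $z$, take the conditional law of $X$ given $G$ under an optimal coupling. Let $P_{z,h}$ be the law obtained by applying this kernel to $G+h$. This family is smooth, has fixed support, and equals $P_z$ at $h=0$. Moreover,

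$$
\nabla_h\ln P_{z,h}(C)=\mathrm E[G\mid X\in C],\qquad \Delta(h)=\sum_z\nu_z\,\mathrm E_{z,h}\langle G,X\rangle .
$$

In particular, $\Delta(0)=\sum_z\nu_z\mathcal W_z$.

Let $v=\mathrm E[G\mid X\in C]$. Jensen's inequality gives

$$
P_{z,h}(C)\,e^{|v|^2}\le\mathrm Ee^{\langle v,G\rangle}=e^{|v|^2/2},
$$

so $|v|^2\le2\ln(1/P_{z,h}(C))$. Summing over records bounds $J(h)$ by twice the entropy of the transcript given the seed. There are at most $M^B$ transcripts for each seed. Hence

$$
J(h)\le2B\ln M\quad\text{for every }h. \tag{A.6}
$$

This bound holds for any kernel from $G+h$ to records.

**The standard-deviation term.** Let $g_z(x)=(x-\mathrm E_zX)/\sigma_z$, with $g_z=0$ if $\sigma_z=0$. For small $h$, set

$$
P_{z,h}(x)=P_z(x)\big(1+\langle h,g_z(x)\rangle\big).
$$

Then $\Delta(h)=\sum_z\nu_z\sigma_z$. At most $B$ records are opened, and each is opened before any of its answers is seen. Conditional Jensen therefore gives

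$$
J(h)\le B\max_z\mathrm E_{z,h}\left|\frac{g_z(X)}{1+\langle h,g_z(X)\rangle}\right|^2 .
$$

The maximum is continuous in $h$ and at most one at $h=0$.

**Conclusion.** For an unbiased protocol, the two families give

$$
\sum_z\nu_z\mathcal W_z\le\sqrt{2\ln M}\,\sqrt{B\,R(P)},\qquad \sum_z\nu_z\sigma_z\le\sqrt{B\,R(P)} .
$$

Adding them proves the first claim.

For the second, apply (A.5) to each family, with a fixed prior on a ball small enough that the family stays in the $\delta$-neighborhood. Let $B\to\infty$ and then shrink the ball. The same two inequalities follow with the local minimax constant in place of $B\,R(P)$. ∎

## A.5 Proof of Theorem 3

**Part (a).** The lower bound is Theorem 2, since $(1+\sqrt{2\ln2})^2<5$.

For the upper bound, fix the inputs of Algorithm 1. The rates $\bar k$ and $\bar v$ are linear in the true law. Their coefficients are finite because $\pi_z$ has full support, so the rates are continuous in that law. Lemma 3 then gives $V_{\rm list}(P)\le\bar k\bar v\le C_0\Gamma^2$.

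Take $f_z$ to be the mean of $P_z$. Let $\pi_z\to P_z$ through mixtures with the uniform law, and let $\tau_z\downarrow\sigma_z$. Then $\Gamma\to\Lambda$.

**Part (b).** For large $B$, label $n=\lfloor\sqrt B\rfloor$ complete records for each signal. This uses $nQ|\mathcal Z|=o(B)$ questions. With observed counts $n_z(y)$, set

$$
\pi_z(y)=\frac{n_z(y)+1}{n+2^Q}.
$$

Let $f_z$ be the mean of $\pi_z$, and let $\tau_z=(\mathrm E_{\pi_z}\|Y-f_z\|^2)^{1/2}+n^{-1/4}$. Run Algorithm 1 on the remaining budget. Conditional on the pilot, Theorem 1 applies. It suffices to show that $\mathrm E\Gamma^2\to\Lambda^2$.

For every pilot outcome, $\mathrm{KL}(P_z\|\pi_z)\le\ln(n+2^Q)$, and hence $\Gamma=O(n^{1/4})$. By Hoeffding's inequality, all empirical frequencies are within $n^{-2/5}$ of the truth outside an event of probability $O(e^{-2n^{1/5}})$. The exceptional event thus contributes $o(1)$ to $\mathrm E\Gamma^2$.

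Uniformly on its complement,

$$
\mathrm{KL}(P_z\|\pi_z)\to0,\qquad \tau_z\to\sigma_z,\qquad e_z^2=\sigma_z^2+O(n^{-4/5}).
$$

Hence $e_z^2/\tau_z\to\sigma_z$. This includes the case $\sigma_z=0$, because $\tau_z\ge n^{-1/4}$. Therefore $\mathrm E\Gamma^2\to\Lambda^2$.

**Part (c), lower bound.** In the Gaussian family of Section A.4, use the kernel that maps $u$ to a maximizer of $\langle u,x\rangle$ over the rescaled set $\mathcal H_z$. Every resulting law has the required support.

Take the prior $h\sim\mathcal N(0,\alpha I_Q)$ with $\alpha=Q/B$. Its Fisher information is $Q/\alpha=B$. Since $\mathrm E[G\mid G+h]=(G+h)/(1+\alpha)$, we have $\int\Delta\psi=\omega/\sqrt{1+\alpha}$. By (A.5) and (A.6), for $B\ge8Q$ the Bayes risk is at least

$$
\frac{\omega^2}{(1+2\ln2)(B+Q)}\ge\frac{\omega^2}{3B}.
$$

**Part (c), upper bound.** Signals with $|\mathcal H_z|=1$ need no questions, so omit their arrivals. For every other signal, choose $f_z\in\mathcal H_z$ and let $\tau_z$ be the diameter of $\mathcal H_z$. Then $e_z\le\tau_z$. Restricting the maximum in $\omega_z$ to two farthest points gives $\omega_z\ge\tau_z\,\mathrm E|G_1|/2\ge\tau_z/3$.

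View $F_z$ as a function of $(\pi,P_z)$. Let $\pi$ range over laws with all masses at least $2^{-Q-1}$, and let $P_z$ range over laws on $\mathcal H_z$. On these compact convex sets, $F_z$ is continuous, convex in $\pi$, and linear in $P_z$.

For each $P_z$, its average with the uniform law is an admissible $\pi$ with $\mathrm{KL}(P_z\|\pi)\le\ln2$. Since $\mathcal W_z\le\omega_z$, Lemma 2 gives

$$
F_z\le12\omega_z+2\tau_z\ln2\le17\omega_z .
$$

By the minimax theorem, one $\pi_z$ satisfies this bound for all $P_z$ on $\mathcal H_z$. With these inputs, (4) bounds both $\bar k$ and $\bar v$ by universal multiples of $\omega$. Lemma 3 and $B-4Q\ge B/2$ complete the proof. ∎

## A.6 Proof of Theorem 4

**Part (a).** Ask each item only at its first inspection, so that $K=Q$. The paths $\mu_u$ are unchanged. Hence $\int D\,d\xi$ is unchanged and $\bar v\le216\,\Gamma$.

Item $q$ is inspected by time $s^2$ with probability at most $\min\{1,s^2w_q/\ln2\}$. For each signal, summing two geometric series gives

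$$
\sum_q\sum_j\min\Big\{\frac1{s_j},\frac{s_jw_q}{\ln2}\Big\}\le\sum_q4\sqrt{\frac{w_q}{\ln2}}\le5\Lambda_0 .
$$

Thus $\bar k\le5\Lambda_0$, and Lemma 3 gives the finite-budget bound. The bounds on $V_{\rm item}$ follow as in Theorem 3(a).

**Part (b).** For a record $y$ with signal $z$, draw items independently with probabilities proportional to $w_q$, and ask each distinct item once. Let $\mu^{(i)}$ be the conditional mean under $\pi_z$ after $i$ draws.

Let $p$ be the conditional probability, under $\pi_z$, of the true answer at a given draw. Pinsker's inequality gives $(1-p)^2\le\frac12\ln(1/p)$. The product of these probabilities over all draws is at least $\pi_z(y)$. Averaging over the draws,

$$
\sum_{i\ge0}\mathrm E\|\mu^{(i)}-y\|^2\le\frac12\Big(\sum_qw_q\Big)\ln\frac1{\pi_z(y)}. \tag{A.7}
$$

Put $j_*=\lceil\log_2Q\rceil$. For $0\le j\le j_*$, let $\tilde\mu_j$ be the average of $\mu^{(i)}$ over $2^j-1\le i\le2^{j+1}-2$. Set $\tilde\mu_{j_*+1}=y$. Let $d_j=\mathrm E\|\tilde\mu_j-Y\|^2$, averaged also over signals. By Jensen's inequality and (A.7),

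$$
\sum_j2^jd_j\le\frac{\mathcal L}{2}\sum_qw_q .
$$

Use arrivals of type $(z,j)$ at rate $\nu_z2^{-j}$ for $0\le j\le j_*$, with $D=2^j(\tilde\mu_{j+1}-\tilde\mu_j)$. At level $j_*$, ask every item. A level-$j$ interview costs at most $\min\{Q,2^{j+2}\}$. Therefore

$$
\bar k\le4(j_*+1),\qquad \bar v\le\sum_{j\le j_*}2^{j+1}(d_j+d_{j+1})\le\frac{3\mathcal L}{2}\sum_qw_q .
$$

The levels telescope to $\theta-\mathrm E\tilde\mu_0$, and $\mathrm E\tilde\mu_0$ is the known average of the predictive means. Adding it to the estimator of Lemma 3, with $K=Q$, gives an unbiased protocol with the stated risk. ∎
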